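\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}

\def\D{\Delta}
\def\la{\lambda}
\def\sg{\sigma}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Spectral separation in trust-region subproblems]{On the spectral separation of the Lagrange multiplier in trust-region subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a trust-region subproblem in the easy case whose solution lies on the boundary. Its Lagrange multiplier $\la_{opt}$ is the rightmost eigenvalue of a nonsymmetric matrix $M$ of order $2n$. B.~Feng and G.~Wu [arXiv:2207.12674] proved that this eigenvalue is simple, and noted that no uniform lower bound is available for the spectral separation used in the analysis of the generalized Lanczos trust-region (GLTR) method. They avoided the separation by means of a Chebyshev polynomial. We determine how far these results can be taken. Let $a$ and $b$ be the smallest and largest eigenvalues of the Hessian shifted by $\la_{opt}$, and let $\kappa=b/a$. First, the distance from $\la_{opt}$ to the rest of the spectrum of $M$ lies between $a$ and $3a$, and the spectrum lies in a sector of half-angle $\pi/6$. All three constants are best possible. Second, the separation is at least $a^2/(5+5ab)$ at every GLTR step whose iterate is on the boundary, and this is sharp within a factor of $10$ when $ab\leq1$. Third, the Chebyshev rate does not carry over to $M$. A polynomial filter chosen independently of the gradient needs degree $\Omega(\kappa^{3/5}\ln(1/\varepsilon))$ in the worst case to approximate the spectral projector of $\la_{opt}$ within $\varepsilon$, and the exponent $3/5$ is exact. For the easy case of cubic regularization, the sharp half-angle is $\pi/4$.
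\end{abstract}

\maketitle

\section{Introduction}
Given a symmetric matrix $A\in\mathbb{R}^{n\times n}$, a vector $\bm g\neq\bm 0$ and a radius $\D>0$, we study the \emph{trust-region subproblem} (TRS)
\begin{equation}\label{trs}
\min_{\|\bm x\|\leq\D}\Big\{\frac12\bm x^TA\bm x+\bm x^T\bm g\Big\}.
\end{equation}
Let $\bm x_{opt}$ be a solution and let $\la_{opt}$ be its Lagrange multiplier. All our results on \eqref{trs} concern the easy case with a solution on the boundary, that is,
\begin{equation}\label{easy}
B:=A+\la_{opt}I\succ O\quad\text{and}\quad\|\bm x_{opt}\|=\D.
\end{equation}
We write $a=\la_{\min}(B)$, $b=\la_{\max}(B)$ and $\kappa=b/a$.

Two approaches are common when $n$ is large. The generalized Lanczos trust-region (GLTR) method of Gould \emph{et al.} \cite{GLRT} restricts \eqref{trs} to a Krylov subspace, and its convergence was analyzed in \cite{CD,FW,GS,JW,ZSL}. Gander, Golub and von Matt \cite{GGM} and Adachi \emph{et al.} \cite{AINT} instead obtain $\la_{opt}$ and $\bm x_{opt}$ from the rightmost eigenpair of
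\begin{equation}\label{M}
M=\begin{pmatrix}-A&\bm g\bm g^T/\D^2\\ I&-A\end{pmatrix}.
\end{equation}
The two approaches were compared in \cite{JW2}. Rontsis, Goulart and Nakatsukasa \cite{RGN} related the second rightmost eigenvalue of $M$ to the local-nonglobal minimizer, when there is one.

Z.~Jia and Wang \cite{JW} viewed GLTR as a Rayleigh--Ritz method for $M$. As is usual for nonsymmetric matrices \cite{JS}, their bound on the $k$-th iterate $\bm x_k$ contains the reciprocal of a spectral separation, denoted by $\sep(\la_{opt},C_k)$. Feng and Wu \cite{FW} made three contributions on this point. They proved that $\la_{opt}$ is a simple eigenvalue of $M$ exactly in the easy case. They observed that nothing was known to keep $\sep(\la_{opt},C_k)$ away from zero. They then used one Chebyshev polynomial, determined by $a$ and $b$, to bound $\sin\angle(\bm x_{opt},\bm x_k)$, and concluded that the separation plays no part in the convergence of $\bm x_k$.

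We ask how far these results can be improved. Define the \emph{gap}
\[
\gamma=\min\{|\la_{opt}-\varpi|:\ \varpi\text{ is an eigenvalue of }M,\ \varpi\neq\la_{opt}\}.
\]
Under \eqref{easy}, we prove the following.
\begin{itemize}
\item First, the best possible quantitative form of the simplicity theorem is
\[
a\leq\gamma\leq3a,
\]
for all $n$ and $\bm g$. Moreover, all eigenvalues of $\la_{opt}I-M$ lie in the sector $|\arg w|\leq\pi/6$, and this angle is sharp. The inequality $\gamma\geq a$ is essentially contained in the argument of \cite{AINT}. To our knowledge, the upper bound and the sector are new. Since $\kappa$ and $b/\gamma$ agree within a factor of $3$, the gap governs the worst-case rate of GLTR.
\item Second, a uniform lower bound on the separation does exist. At every step with $\|\bm x_k\|=\D$,
\[
\sep(\la_{opt},C_k)\geq\frac{a^2}{5(1+ab)}.
\]
For every $k\geq2$ we construct a problem with $\sep(\la_{opt},C_k)<a^2$.
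\item Third, no polynomial does for $M$ what the Chebyshev polynomial does for $B$. Let $\kappa>3$. To approximate the spectral projector of $\la_{opt}$ within $\varepsilon$ in the worst case, a polynomial in $M$ that may depend on $A$, $\D$ and $\la_{opt}$, but not otherwise on $\bm g$, needs degree at least
\[
\tfrac12\big((\kappa/3)^{3/5}-1\big)\ln(1/\varepsilon).
\]
A Faber polynomial attains the exponent $3/5$. The corresponding exponent for GLTR is $1/2$.
\end{itemize}

Section 2 collects the background. Sections 3, 4 and 5 treat the gap, the separation and polynomial filters, respectively. Section 6 shows that the sharp angle is $\pi/4$ for cubic regularization. Section 7 contains the extremal examples, and Section 8 concludes.

We use $\|\cdot\|$ for the Euclidean vector norm and the spectral matrix norm, $\sg_{\min}$ for the smallest singular value, and $W(X)$ for the numerical range of $X$. The set of complex polynomials of degree at most $k$ is $\mathcal P_k$. The column vector with blocks $\bm x$ and $\bm y$ is written $(\bm x;\bm y)$. Finally,
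\[
\mathcal D(d)=\{w\in\mathbb C:|w-2d|\leq d\}\quad\text{and}\quad t(s)=\frac{\sqrt s-1}{\sqrt s+1}.
\]

\section{Preliminaries}

\subsection{The eigenvalue formulation}
A vector $\bm x$ with $\|\bm x\|=\D$ solves \eqref{trs} if and only if $(A+\la I)\bm x=-\bm g$ and $A+\la I\succeq O$ for some $\la\geq0$ \cite{MS}. Put $\bm u=\bm x_{opt}/\D$. Then $\|\bm u\|=1$, $\bm g=-\D B\bm u$, and
\begin{equation}\label{L}
L:=\la_{opt}I-M=\begin{pmatrix}B&-B\bm u\bm u^TB\\-I&B\end{pmatrix}.
\end{equation}
Conversely, take any $B\succ O$, any unit vector $\bm u$, and any $\la\geq0$ and $\D>0$. The TRS with $A=B-\la I$ and $\bm g=-\D B\bm u$ satisfies \eqref{easy}, with $\la_{opt}=\la$ and $\bm x_{opt}=\D\bm u$. We call it the TRS \emph{generated by} $(B,\bm u)$.

Let $a=d_1\leq\dots\leq d_n=b$ be the eigenvalues of $B$. Let $\omega_1,\dots,\omega_n$ be the squared coordinates of $\bm u$ in a corresponding orthonormal eigenbasis, so that $\sum_i\omega_i=1$. Since $\det(L-wI)=\det\big((B-wI)^2-B\bm u\bm u^TB\big)$, we have
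\begin{equation}\label{det}
\begin{aligned}
\det(L-wI)&=\det(B-wI)^2\Big(1-\sum_i\frac{\omega_id_i^2}{(d_i-w)^2}\Big)\\
&=-w\det(B-wI)^2F(w),
\end{aligned}
\end{equation}
where
\begin{equation}\label{F}
F(w)=\sum_{i=1}^n\omega_i\phi_{d_i}(w),\qquad
\phi_d(w)=\frac{2d-w}{(d-w)^2}=\frac1{d-w}+\frac d{(d-w)^2}.
\end{equation}
As $F(0)>0$, zero is a simple eigenvalue of $L$. Every zero of $F$ is an eigenvalue of $L$, and any further nonzero eigenvalue is one of the $d_i$.

\subsection{The GLTR method}
Let $k$ be at most the step at which the Lanczos process for $(A,\bm g)$ terminates. Let $Q_k$ be the Lanczos basis of $\mathcal K_k=\mathrm{span}\{\bm g,A\bm g,\dots,A^{k-1}\bm g\}$, and let $T_k=Q_k^TAQ_k$. The iterate $\bm x_k=Q_k\bm h_k$ solves \eqref{trs} restricted to $\mathcal K_k$. Its multiplier $\la_k$ satisfies
\begin{equation}\label{red}
(T_k+\la_kI)\bm h_k=-\|\bm g\|\bm e_1,\qquad T_k+\la_kI\succ O,\qquad0\leq\la_k\leq\la_{opt};
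\end{equation}
see \cite[Theorem 5.3]{GLRT} and \cite{LMV}. If $\la_{opt}>b$, then $T_k\prec O$, so that $\la_k>0$ and $\|\bm x_k\|=\D$ at every step.

Suppose that $\|\bm x_k\|=\D$. The reduced problem then satisfies \eqref{easy}, and its matrix \eqref{M} is
\[
M_k=\begin{pmatrix}-T_k&\|\bm g\|^2\bm e_1\bm e_1^T/\D^2\\I&-T_k\end{pmatrix}.
\]
Let $\bm z_k$ be an eigenvector of $M_k$ for $\la_k$, and let $Z_k$ be an orthonormal basis of $\bm z_k^\perp$. The separation used in \cite{FW,JW} is
\[
\sep(\la_{opt},C_k)=\sg_{\min}(\la_{opt}I-C_k),\qquad C_k=Z_k^TM_kZ_k.
\]
The eigenvalues of $C_k$ are those of $M_k$ other than $\la_k$.

\subsection{Some existing results}
The bound on $\sin\angle(\bm x_{opt},\bm x_k)$ in \cite[Theorem 5.4]{JW} is a multiple of $t(\kappa)^k$, with a coefficient that grows linearly in $\|M\|/\sep(\la_{opt},C_k)$. Feng and Wu proved the following two theorems.

\begin{theorem}\cite[Theorem 2.6]{FW}\label{fw1}
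Let $\|\bm x_{opt}\|=\D$. Then $\la_{opt}$ is a simple eigenvalue of $M$ if and only if $A+\la_{opt}I\succ O$.
\end{theorem}

\begin{theorem}\cite[Theorem 3.1]{FW}\label{fw2}
Let \eqref{easy} hold, let $\|\bm x_k\|=\D$, and let $\epsilon_k\leq\D$ be the distance from $\bm x_{opt}$ to $\mathcal K_k$. Then
\[
\sin\angle(\bm x_{opt},\bm x_k)\leq2\sqrt{\kappa(1+\epsilon_k^2/\D^2)}\;t(\kappa)^k.
\]
\end{theorem}

The rate in Theorem \ref{fw2} comes from the shifted Chebyshev polynomial $q\in\mathcal P_k$, which depends only on $a$ and $b$ and satisfies
\begin{equation}\label{cheb}
q(0)=1,\qquad\|q(B)\|\leq2\,t(\kappa)^k.
\end{equation}

Section 5 uses two results from approximation theory.

\begin{theorem}\cite{RS}\label{rs}
Let $E\subset\mathbb C$ be compact, let $V$ be a $k$-dimensional space of continuous complex functions on $E$, and let $\varphi$ be continuous on $E$. There is a subset of $E$ with at most $2k+1$ points on which the uniform distance from $\varphi$ to $V$ is the same as on $E$.
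\end{theorem}

\begin{theorem}\label{faber}
Let $\Omega\subset\mathbb C$ be compact and convex with nonempty interior. Let $\Phi$ map its exterior conformally onto $|z|>1$ with $\Phi(\infty)=\infty$. Let $\mathcal F_k$ be the Faber polynomial, that is, the polynomial part of $\Phi^k$ at infinity.
\begin{itemize}
\item[\rm(i)] \cite{KP} $|\mathcal F_k(w)-\Phi(w)^k|\leq1$ for all $w\notin\Omega$.
\item[\rm(ii)] \cite{Beck} $\|\mathcal F_k(X)\|\leq2$ for every matrix $X$ with $W(X)\subseteq\Omega$.
\end{itemize}
\end{theorem}

\section{Sharp bounds on the gap $\gamma$}
We begin by enclosing the spectrum. Adachi \emph{et al.} \cite{AINT} examined the imaginary part of the secular function to show that $\la_{opt}$ is rightmost. Computing it exactly yields discs, as in Jensen's theorem on the critical points of a real polynomial \cite{Mar}.

\begin{theorem}\label{discs}
Suppose that \eqref{easy} holds, and let $w\neq0$ be an eigenvalue of $\la_{opt}I-M$. If $w$ is real, then $a\leq w\leq2b$. Otherwise, $w\in\mathcal D(d_i)$ for some $i$. In both cases,
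\[
\re w\geq a\quad\text{and}\quad|\arg w|\leq\pi/6.
\]
\end{theorem}
\begin{proof}
The claim is clear if $w$ is one of the $d_i$, so let $F(w)=0$. On the real line, all $\phi_{d_i}$ are positive to the left of $a$ and negative to the right of $2b$. This settles the real case. From \eqref{F},
\[
\im\phi_d(w)=\im w\cdot\frac{|d-w|^2+2d(d-\re w)}{|d-w|^4}
=\im w\cdot\frac{|w-2d|^2-d^2}{|d-w|^4}.
\]
If $w$ were nonreal and outside every $\mathcal D(d_i)$, all these imaginary parts would have the sign of $\im w$, and $F(w)$ would not vanish. Finally, $\mathcal D(d)$ lies in the half-plane $\re w\geq d$ and in the sector $|\arg w|\leq\arcsin\frac12$.
\end{proof}

The main task is to show that the leftmost disc $\mathcal D(a)$ always contains an eigenvalue, although it may overlap any number of the other discs. We need the following lemma. Its zero count uses the method behind Laguerre's rule of signs \cite[Part V]{PS}.

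\begin{lemma}\label{half}
Let $c\in\mathbb R$, let $\rho_1,\dots,\rho_r$ be distinct nonzero real numbers, and let $\xi_j,\eta_j>0$ for $j=1,\dots,r$. Then
\[
G(z)=z^2+c+\sum_{j=1}^r\Big(\frac{\xi_j}{z-\rho_j}+\frac{\eta_j}{(z-\rho_j)^2}\Big)
\]
has a zero with $\re z\geq0$.
\end{lemma}
\begin{proof}
For $r=0$ the zeros are $\pm\sqrt{-c}$. Let $r\geq1$, and let $m$ be the number of positive $\rho_j$. For real $y$,
\begin{equation}\label{imG}
\im G(\mathrm iy)=-yH(y^2),\qquad
H(Y)=\sum_{j=1}^r\Big(\frac{\xi_j}{\rho_j^2+Y}-\frac{2\eta_j\rho_j}{(\rho_j^2+Y)^2}\Big).
\end{equation}

First, we show that $H$ has at most $2m$ positive zeros. Let $\partial$ denote differentiation. For real $\beta$ we have $(\partial+\beta)f=e^{-\beta s}\partial(e^{\beta s}f)$. By Rolle's theorem, the operator $\partial+\beta$ therefore lowers the number of positive zeros of a smooth real function by at most one. Now
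\[
H(Y)=\int_0^\infty e^{-Ys}s\,\psi(s)\,ds,\qquad
\psi(s)=\sum_{j=1}^r\Big(\xi_j\int_{\rho_j^2}^\infty e^{-\tau s}d\tau-2\eta_j\rho_je^{-\rho_j^2s}\Big).
\]
The operator $\prod_{\rho_j>0}(\partial+\rho_j^2)^2$ has order $2m$, and it multiplies $e^{-\tau s}$ by
\[
\Pi(\tau)=\prod_{\rho_j>0}(\rho_j^2-\tau)^2\geq0.
\]
It annihilates the negative terms of $\psi$, and maps $\psi$ to
\[
\sum_{j=1}^r\xi_j\int_{\rho_j^2}^\infty\Pi(\tau)e^{-\tau s}d\tau
+\sum_{\rho_j<0}2\eta_j|\rho_j|\Pi(\rho_j^2)e^{-\rho_j^2s}>0\qquad(s>0).
\]
Hence $\psi$ has at most $2m$ positive zeros. Let $s_1,\dots,s_\ell$ be those at which it changes sign. Then, for every $Y>0$,
\[
\prod_{i=1}^\ell(\partial+s_i)\,H(Y)=\int_0^\infty e^{-Ys}s\,\psi(s)\prod_{i=1}^\ell(s_i-s)\,ds\neq0,
\]
because the integrand has one sign and finitely many zeros. So $H$ has at most $\ell\leq2m$ positive zeros.

Second, suppose that all zeros of $G$ have negative real parts. Write
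\[
G(z)=U(z)\Big/\prod_{j=1}^r(z-\rho_j)^2.
\]
The polynomial $U$ is real and monic of degree $2r+2$. It does not vanish at any $\rho_j$, so its zeros are those of $G$. Let $y$ increase from $0$ to $\infty$. The argument of $U(\mathrm iy)$ then changes by $(r+1)\pi$. The argument of $(\mathrm iy-\rho_j)^2$ changes by $\pi$ if $\rho_j<0$ and by $-\pi$ if $\rho_j>0$. Thus a continuous argument $\theta(y)$ of $G(\mathrm iy)$ satisfies
\[
\theta(\infty)-\theta(0)=(r+1)\pi-(r-2m)\pi=(2m+1)\pi.
\]
Here $\theta(0)$ is a multiple of $\pi$, since $G(0)$ is real and nonzero.

As $y\to\infty$, we have $\re G(\mathrm iy)\sim-y^2$ and $\im G(\mathrm iy)\sim-\sum_j\xi_j/y$. So $G(\mathrm iy)$ eventually lies in the open third quadrant, and $\theta(y)$ approaches its limit \emph{from above}. Consequently, $\theta$ takes each of the values $\theta(0)+j\pi$, $j=1,\dots,2m+1$, at some finite $y>0$. By \eqref{imG}, $H$ has at least $2m+1$ positive zeros, a contradiction.
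\end{proof}

\begin{theorem}\label{gap}
Suppose that \eqref{easy} holds. Then $\mathcal D(a)$ contains an eigenvalue of $\la_{opt}I-M$, and
\begin{equation}\label{gapineq}
a\leq\gamma\leq3a.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{det}, scaling $B$ scales the eigenvalues of $L$ by the same factor, so we take $a=1$. The disc is closed and the eigenvalues depend continuously on $(B,\bm u)$. We may therefore assume that $1=d_1<\dots<d_n$, that no $d_i$ equals $3$, and that all $\omega_i>0$.

Substitute $w=(z+3)/(z+1)$. Since $w-2=(1-z)/(1+z)$, the half-plane $\re z\geq0$ is mapped into $\mathcal D(1)$. We find $\phi_1(w)=(z^2-1)/4$. For $d>1$, put $\rho=(3-d)/(d-1)>-1$. Then
\[
d=\frac{\rho+3}{\rho+1},\qquad\frac1{d-w}=\frac{1+\rho}2\Big(1+\frac{1+\rho}{z-\rho}\Big),
\]
and \eqref{F} gives
\[
\phi_d(w)=\frac{(1+\rho)(5+\rho)}4+\frac{(1+\rho)^2(4+\rho)}{2(z-\rho)}
+\frac{(1+\rho)^3(3+\rho)}{4(z-\rho)^2}.
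\]
The values of $\rho$ belonging to $d_2,\dots,d_n$ are distinct and nonzero. Hence $4F(w)/\omega_1$ has the form required in Lemma \ref{half}, and $F$ has a zero in $\mathcal D(1)$. This proves the first claim and $\gamma\leq3a$. Theorem \ref{discs} gives $\gamma\geq a$.
\end{proof}

\begin{remark}
Theorem \ref{fw1} says that $\la_{opt}$ is a multiple eigenvalue exactly when $a=0$. Theorem \ref{gap} measures this in both directions, and Example 1 shows that neither constant can be improved. In particular, no choice of $\bm g$ keeps $\la_{opt}$ well separated when $a$ is small. The same bounds hold for the difference between the real parts of the two rightmost eigenvalues of $M$. These two eigenvalues thus determine $a$ within a factor of $3$, which gives a test for the nearly hard case.
\end{remark}

We can now express the worst-case rate of GLTR through the gap. The construction in (ii) is the classical one for the conjugate gradient method \cite{Gre}; see also \cite{CD}. The new ingredient is \eqref{gapineq}.

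\begin{corollary}\label{rate}
{\rm(i)} If \eqref{easy} holds and $\|\bm x_k\|=\D$, then
\[
\sin\angle(\bm x_{opt},\bm x_k)\leq2\sqrt{6b/\gamma}\;t(3b/\gamma)^k.
\]
{\rm(ii)} For all $k\geq1$ and $b\geq3a>0$, there is a TRS satisfying \eqref{easy}, with these values of $a$ and $b$, such that $\|\bm x_k\|=\D$ and
\[
\sin\angle(\bm x_{opt},\bm x_k)\geq t(b/\gamma)^k.
\]
\end{corollary}
\begin{proof}
By \eqref{gapineq}, $b/\gamma\leq\kappa\leq3b/\gamma$. So (i) follows from Theorem \ref{fw2}.

For (ii), let $d_1,\dots,d_{k+1}$ be the extreme points of the Chebyshev polynomial of degree $k$ on $[a,b]$, and let $l_1,\dots,l_{k+1}$ be their Lagrange basis. The signs of $l_j(0)$ alternate, so interpolating the Chebyshev polynomial gives
\[
\Lambda:=\sum_j|l_j(0)|=\tfrac12\big(t(\kappa)^k+t(\kappa)^{-k}\big)\leq t(\kappa)^{-k}.
\]
Take $B=\diag(d_j)$, $\omega_j=|l_j(0)|/\Lambda$ and $\la_{opt}>b$. If $\bm x\in\mathcal K_k$, then $\bm u-\bm x=q(B)\bm u$ for some $q\in\mathcal P_k$ with $q(0)=1$, and
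\[
1=\sum_jl_j(0)q(d_j)\leq\Lambda\sum_j\omega_j|q(d_j)|\leq\Lambda\|\bm u-\bm x\|.
\]
Thus the sine is at least $t(\kappa)^k$. It remains to note that $1\leq b/\gamma\leq\kappa$.
\end{proof}

\section{A uniform lower bound on $\sep(\la_{opt},C_k)$}
The matrix $C_k$ is not normal, so its eigenvalues do not bound the separation from below. We use instead the fact that $M_k$ is a rank-one modification of a block triangular matrix. Put
\[
B_k=T_k+\la_{opt}I=Q_k^TBQ_k,\qquad a_k=\la_{\min}(B_k).
\]
Then $a\leq a_k\leq\|B_k\|\leq b$.

\begin{theorem}\label{sep}
Suppose that \eqref{easy} holds and $\|\bm x_k\|=\D$. Then
\begin{equation}\label{sepineq}
\frac{a^2}{5(1+ab)}\leq\frac{a_k^2}{5(1+a_kb)}\leq\sep(\la_{opt},C_k)\leq3a_k.
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta=\la_{opt}-\la_k$, $\widehat B=B_k-\delta I$ and $\bm h=\bm h_k/\D$. By \eqref{red}, $0\leq\delta<a_k$. Theorem \ref{gap}, applied to the reduced problem, gives an eigenvalue $\varpi$ of $C_k$ with $|\la_k-\varpi|\leq3(a_k-\delta)$. Hence $\sep(\la_{opt},C_k)\leq|\la_{opt}-\varpi|\leq3a_k$.

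For the lower bound, put $\Gamma=b/a_k+1/a_k^2$. We have
\begin{equation}\label{split}
X:=\la_{opt}I-M_k=N-(\widehat B\bm h;\bm0)(\bm0;\widehat B\bm h)^T,
\end{equation}
where
\[
N=\begin{pmatrix}B_k&O\\-I&B_k\end{pmatrix},\qquad
N^{-1}=\begin{pmatrix}B_k^{-1}&O\\B_k^{-2}&B_k^{-1}\end{pmatrix}.
\]
Since $\Gamma\geq\max\{1,a_k^{-2}\}$, we get $\|N^{-1}\|\leq a_k^{-1}+a_k^{-2}\leq2\Gamma$.

Let $J$ exchange the two blocks, so that $X^T=JXJ$ and $N^T=JNJ$. We may take $\bm z_k=(\bm h;\widehat B^{-1}\bm h)$. Then $\bm l=J\bm z_k$ satisfies $X^T\bm l=\delta\bm l$. The subspace $\bm z_k^\perp$ is invariant under $X^T$, so $X^TZ_k=Z_k(\la_{opt}I-C_k)^T$. It follows that
\begin{equation}\label{sepmin}
\sep(\la_{opt},C_k)=\min\{\|X\bm v\|:\ \|\bm v\|=1,\ \bm l^T\bm v=0\}.
\end{equation}

Let $\bm l^T\bm v=0$ and $\bm f=X\bm v$. Then $\bm l^T\bm f=0$. By \eqref{split}, $\bm v-N^{-1}\bm f$ is a multiple of
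\[
\bm r=N^{-1}(\widehat B\bm h;\bm0)=(B_k^{-1}\widehat B\bm h;\,B_k^{-2}\widehat B\bm h).
\]
Put $\nu=\bm h^TB_k^{-1}\bm h\geq1/b$. From $O\prec B_k^{-1}\widehat B\preceq I$ and $\|B_k^{-1}\bm h\|^2\leq\nu/a_k$, we obtain
\[
\bm l^T\bm r=\nu+\bm h^TB_k^{-2}\widehat B\bm h\geq\nu,\qquad
\|\bm r\|^2\leq1+\nu/a_k\leq\nu a_k\Gamma.
\]
The condition $\bm l^T\bm v=0$ now determines the multiple:
\begin{equation}\label{v}
\bm v=N^{-1}\bm f-\frac{\bm l^TN^{-1}\bm f}{\bm l^T\bm r}\,\bm r.
\end{equation}

We claim that
\begin{equation}\label{claim}
|\bm l^TN^{-1}\bm f|\leq3\sqrt{\nu\Gamma/a_k}\,\|\bm f\|.
\end{equation}
If $\delta\leq a_k/2$, then $\|\widehat B^{-1}\|\leq2/a_k$. As
\[
N^{-T}\bm l=\big((\widehat B^{-1}+B_k^{-1})B_k^{-1}\bm h;\ B_k^{-1}\bm h\big),
\]
we get $\|N^{-T}\bm l\|^2\leq(9a_k^{-2}+1)\nu/a_k\leq9\nu\Gamma/a_k$, and \eqref{claim} follows. Now let $\delta>a_k/2$. Since $\bm l^T(\widehat B\bm h;\bm0)=1$, the equation $X^T\bm l=\delta\bm l$ reads $N^T\bm l-(\bm0;\widehat B\bm h)=\delta\bm l$. Therefore $\delta N^{-T}\bm l=\bm l-J\bm r$. Using $\bm l^T\bm f=0$, we find
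\[
|\bm l^TN^{-1}\bm f|\leq\|\bm r\|\|\bm f\|/\delta\leq2\sqrt{\nu\Gamma/a_k}\,\|\bm f\|.
\]
This proves \eqref{claim}.

By \eqref{v} and \eqref{claim},
\[
\|\bm v\|\leq\Big(2\Gamma+\frac{3\sqrt{\nu\Gamma/a_k}\sqrt{\nu a_k\Gamma}}{\nu}\Big)\|\bm f\|=5\Gamma\|\bm f\|.
\]
With \eqref{sepmin}, this is the second inequality in \eqref{sepineq}. The first holds because $\Gamma\leq b/a+1/a^2$.
\end{proof}

\begin{remark}
Theorem \ref{sep} supplies the guarantee whose absence was pointed out in \cite[Remark 2.3]{FW}. It also shows that the hypothesis $\sep(\la_{opt},C_k)>0$ of \cite[Theorem 5.4]{JW} holds automatically under \eqref{easy}. Scaling $A$ and $\bm g$ by a common positive factor leaves $\bm x_k$ unchanged, so one may arrange that $b=1$. Then $1/\sep(\la_{opt},C_k)\leq10\kappa^2$, while $1/\sep(\la_{opt},C_k)>\kappa^2$ in Example 3. In this scaling, the reciprocal separation that Feng and Wu removed from the bound has worst-case order exactly $\kappa^2$. We do not claim that the lower bound in \eqref{sepineq} is sharp when $ab$ is large.
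\end{remark}

\section{A lower bound for polynomial filters in $M$}
Let $P$ be the spectral projector of $M$ for $\la_{opt}$. A \emph{filter} is a polynomial $p$ with $p(\la_{opt})=1$, and its error is $\|p(M)-P\|$. The shifted power method, and Chebyshev or momentum iterations with preset parameters, are of this type. For a symmetric matrix, a relative gap of order $1/\kappa$ gives a filter of degree $\mathcal O(\sqrt\kappa\ln(1/\varepsilon))$ with error $\varepsilon$, as in \eqref{cheb}. We show that this fails for $M$.

The link between filters and Green's functions is classical \cite{DTT}. A spectrum that omits a sector of opening $\theta$ leads to the exponent $\pi/\theta$, which also appears in the recent lower bounds of Chen \emph{et al.} \cite{CEMMU} for general normal linear systems. The matrices \eqref{M} are much more special, and we must first show that their eigenvalues fill enough of the sector in Theorem \ref{discs}. For $\kappa>3$, consider the closed lens
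\[
\mathcal L=\Big\{w\in\mathbb C:\ \Big|\arg\frac{w-2a}{2b/3-w}\Big|\leq\frac\pi6\Big\}\cup\{2a,\,2b/3\}.
\]

\begin{lemma}\label{lens}
Let $\kappa>3$. For every $w\in\mathcal L$, there are $d\in[a,b)$ and $\omega\in(0,1]$ such that
\[
\omega\phi_d(w)+(1-\omega)\phi_b(w)=0.
\]
\end{lemma}
\begin{proof}
If $w$ is real, take $d=w/2$ and $\omega=1$. Otherwise, put $\zeta=1/w$. By conjugation we may assume that $\im\zeta>0$. We have
\[
\frac{w-2a}{2b/3-w}=\frac{3a}b\cdot\frac{1/(2a)-\zeta}{\zeta-3/(2b)}.
\]
So the two base angles of the triangle with base $[3/(2b),1/(2a)]$ and apex $\zeta$ sum to at most $\pi/6$. Writing $\vartheta(\xi)=\arg(\zeta-\xi)\in(0,\pi)$ for real $\xi$, we get
\[
\frac3{2b}<\re\zeta<\frac1{2a},\qquad\vartheta(0)<\vartheta\Big(\frac3{2b}\Big)\leq\frac\pi6.
\]

For $\xi>0$ we have $\phi_{1/\xi}(w)=\xi\zeta(2\zeta-\xi)/(\zeta-\xi)^2$. This number is nonzero and has argument $\arg\zeta-\Theta(\xi)$, where
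\[
\Theta(\xi)=2\vartheta(\xi)-\vartheta(\xi/2).
\]
Since $\vartheta'(\xi)=\im\zeta/|\zeta-\xi|^2$, the function $\vartheta$ is convex for $\xi\leq\re\zeta$. Hence
\[
\Theta(1/b)\leq\vartheta\big(3/(2b)\big)\leq\pi/6.
\]
On the other hand,
\[
\Theta(2\re\zeta)=2\big(\pi-\vartheta(0)\big)-\pi/2>7\pi/6.
\]
By continuity, $\Theta(\xi)=\Theta(1/b)+\pi$ for some $\xi\in(1/b,2\re\zeta)\subset(1/b,1/a)$. With $d=1/\xi$, the numbers $\phi_d(w)$ and $\phi_b(w)$ point in opposite directions, so a convex combination of them vanishes.
\end{proof}

\begin{theorem}\label{lower}
Let $b>3a>0$, $\la\geq0$, $\D>0$ and $k\geq1$. There is a diagonal matrix $A$ of order at most $2k+3$, for which $A+\la I$ has extreme eigenvalues $a$ and $b$, with the following property. For every $p\in\mathcal P_k$ with $p(\la)=1$, there is a vector $\bm g$ such that the TRS \eqref{trs} satisfies \eqref{easy} with $\la_{opt}=\la$, and
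\begin{equation}\label{lowerineq}
\|p(M)-P\|\geq\varrho^k,\qquad\varrho=\frac{(\kappa/3)^{3/5}-1}{(\kappa/3)^{3/5}+1}.
\end{equation}
\end{theorem}
\begin{proof}
The map $w\mapsto(2a-w)/(2b/3-w)$ sends the exterior of $\mathcal L$ onto the sector $|\arg z|<5\pi/6$, and it sends $\infty$ to $1$. Hence
\[
\Psi(w)=\frac{1+\chi(w)}{1-\chi(w)},\qquad\chi(w)=\Big(\frac{2a-w}{2b/3-w}\Big)^{3/5},
\]
maps the exterior of $\mathcal L$ conformally onto $|z|>1$, with $\Psi(\infty)=\infty$ and $\Psi(0)=1/\varrho$. Let $q\in\mathcal P_k$ with $q(0)=1$. The function $q/\Psi^k$ is analytic outside $\mathcal L$, including at infinity. By the maximum principle, $\max_{\mathcal L}|q|\geq\varrho^k$.

Apply Theorem \ref{rs} with $\varphi=1$ and $V=\mathrm{span}\{w,\dots,w^k\}$. It gives at most $2k+1$ points $w_j\in\mathcal L$ such that $\max_j|q(w_j)|\geq\varrho^k$ for all such $q$. Let $d^{(j)}$ and $\omega^{(j)}$ be the numbers that Lemma \ref{lens} assigns to $w_j$. Take $B=\diag(a,d^{(1)},d^{(2)},\dots,b)$ and $A=B-\la I$.

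Given $p$, put $q(w)=p(\la-w)$ and choose $j$ with $|q(w_j)|\geq\varrho^k$. Let $\bm u$ have the entry $\sqrt{\omega^{(j)}}$ in the position of $d^{(j)}$, the entry $\sqrt{1-\omega^{(j)}}$ in the last position, and zeros elsewhere. For the TRS generated by $(B,\bm u)$, we have $F(w_j)=0$. So $\la-w_j\neq\la$ is an eigenvalue of $M$. Its eigenvector is annihilated by $P$, and therefore $q(w_j)$ is an eigenvalue of $p(M)-P$.
\end{proof}

For a matching upper bound, we need to control the nonnormality of $M$. A block diagonal similarity does this.

\begin{lemma}\label{range}
Suppose that \eqref{easy} holds, and let $D=\diag(B^{-1/2},B^{1/2})$. Then $DLD^{-1}$ is orthogonally similar to $0\oplus L_1$, where $L_1$ has order $2n-1$ and
\[
W(L_1)\subseteq\Omega:=\{w:\ |\arg w|\leq\pi/6,\ \re w\geq a/2,\ |w|\leq2b\}.
\]
\end{lemma}
\begin{proof}
By \eqref{L},
\[
DLD^{-1}=SKS,\qquad S=\diag(B^{1/2},B^{1/2}),\qquad
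K=\begin{pmatrix}I&-\bm u\bm u^T\\-I&I\end{pmatrix}.
\]
Completing $\bm u$ to an orthonormal basis shows that $K$ is orthogonally similar to the direct sum of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $n-1$ copies of $\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$. These blocks have norm at most $2$, and their numerical ranges are $[0,2]$ and $\mathcal D(1/2)$. Thus $W(K)$ lies in the sector $|\arg w|\leq\pi/6$. By congruence so does $W(SKS)$, and $\|SKS\|\leq2b$.

Both $SKS$ and its transpose annihilate $S^{-1}(\bm u;\bm u)$, which gives the orthogonal decomposition. With $\bm e=(\bm u;\bm u)/\sqrt2$, the block form gives $K+K^T\succeq I-\bm e\bm e^T$. The symmetric part of $SKS$ is therefore bounded below by $\frac a2I$ minus a matrix of rank one, so at most one of its eigenvalues is below $a/2$. That one is the zero eigenvalue already split off. Hence $\frac12(L_1+L_1^T)\succeq\frac a2I$.
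\end{proof}

\begin{theorem}\label{upper}
Let $b\geq a>0$, $\la\geq0$ and $k\geq1$. There is $p\in\mathcal P_k$ with $p(\la)=1$ such that
\[
\|p(M)-P\|\leq3\max\{b,1/a\}\exp\Big(-\frac k{8\kappa^{3/5}}\Big)
\]
for every TRS, of any dimension, that satisfies \eqref{easy} with these values of $a$ and $b$ and with $\la_{opt}=\la$.
\end{theorem}
\begin{proof}
Let $\Phi$ and $\mathcal F_k$ belong to the convex set $\Omega$ of Lemma \ref{range}. Put
\[
q(w)=\frac{\mathcal F_k(w)-\mathcal F_k(0)+\Phi(0)^k}{\Phi(0)^k},\qquad p(z)=q(\la-z).
\]
Then $q(0)=1$, and Theorem \ref{faber} gives $\|q(L_1)\|\leq3|\Phi(0)|^{-k}$. The matrix $D(p(M)-P)D^{-1}$ is orthogonally similar to $0\oplus q(L_1)$, and $\|D\|\|D^{-1}\|=\max\{b,1/a\}$. It remains to show that $\ln|\Phi(0)|\geq\kappa^{-3/5}/8$.

Let $\mathcal G=\ln|\Phi|$, extended by zero on $\Omega$. This function is continuous, nonnegative, and harmonic outside $\Omega$. Put $R=2b$. The difference $\mathcal G(w)-\ln(|w|/R)$ is harmonic for $|w|>R$, including at infinity, and is nonnegative for $|w|=R$. Hence $\mathcal G\geq5/3$ on the circle $|w|=e^{5/3}R$.

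Next, consider the domain $0<|w|<e^{5/3}R$, $|\arg(-w)|<5\pi/6$, which does not meet $\Omega$. There the maximum principle gives
\[
\mathcal G(w)\geq\frac5{3e}\re\big[(-w/R)^{3/5}\big],
\]
since the right side vanishes on the two straight sides and is at most $5/3$ on the arc. Finally, $\mathcal G$ is harmonic in $|w|<a/2$. Averaging over the boundary of this disc,
\[
\mathcal G(0)\geq\frac5{3e}(4\kappa)^{-3/5}\,\frac1{2\pi}\int_{-5\pi/6}^{5\pi/6}\cos\frac{3\theta}5\,d\theta
=\frac{25}{9e\pi}(4\kappa)^{-3/5}>\frac1{8\kappa^{3/5}}.\qedhere
\]
\end{proof}

\begin{remark}
Since $\ln(1/\varrho)\leq2/((\kappa/3)^{3/5}-1)$, Theorem \ref{lower} gives the degree bound stated in Section 1. By Theorem \ref{upper}, the best worst-case convergence factor per degree is $1-\Theta(\kappa^{-3/5})$ for large $\kappa$, whereas $t(\kappa)=1-\Theta(\kappa^{-1/2})$. The proof of \eqref{lowerineq} bounds a spectral radius, so balancing $M$ or changing the norm cannot remove the loss. The theorem does not cover methods such as Arnoldi's, whose polynomial adapts to $\bm g$.
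\end{remark}

\section{On the spectrum for the cubic regularization problem}
For $\sg>0$ and $\bm g\neq\bm0$, consider
\[
\min_{\bm x\in\mathbb R^n}\Big\{\frac12\bm x^TA\bm x+\bm x^T\bm g+\frac\sg3\|\bm x\|^3\Big\}.
\]
A minimizer $\bm x^\sg_{opt}$ satisfies $(A+\mu_{opt}I)\bm x^\sg_{opt}=-\bm g$ with $\mu_{opt}=\sg\|\bm x^\sg_{opt}\|>0$ \cite{CGT}. This problem has eigenvalue formulations of order $2n+2$ \cite{JLSZ,Lie}. We use
\[
M_\sg=\begin{pmatrix}0&\bm0^T&\bm0^T&\sg\\ \bm g&-A&O&\bm0\\ \bm0&\sg I&-A&\bm0\\0&\bm0^T&\bm g^T&0\end{pmatrix},
\]
whose characteristic polynomial is $\det(A+\mu I)^2\big(\mu^2-\sg^2\bm g^T(A+\mu I)^{-2}\bm g\big)$. In this section, $a$, $d_i$ and $\omega_i$ refer to $B=A+\mu_{opt}I$ and $\bm u=\bm x^\sg_{opt}/\|\bm x^\sg_{opt}\|$.

\begin{theorem}\label{cubic}
Suppose that $A+\mu_{opt}I\succ O$. Every nonzero eigenvalue $w$ of $\mu_{opt}I-M_\sg$ satisfies
\[
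|\arg w|\leq\pi/4\quad\text{and}\quad\re w\geq\min\{(2-\sqrt2)a,\,2\mu_{opt}\}.
\]
The angle $\pi/4$ is attained.
\end{theorem}
\begin{proof}
Unless $w$ is one of the $d_i$, it satisfies
\begin{equation}\label{cubsec}
\Big(1-\frac w{\mu_{opt}}\Big)^2=\sum_i\frac{\omega_id_i^2}{(d_i-w)^2}.
\end{equation}
For $w<0$, the left side is above $1$ and the right side is below $1$. For $0<w<\min\{a,2\mu_{opt}\}$, the reverse holds. This settles the real case.

For nonreal $w$, divide \eqref{cubsec} by $w^2$ to obtain
\[
\Big(\frac1w-\frac1{\mu_{opt}}\Big)^2=\sum_i\omega_i\Big(\frac1w+\frac1{d_i-w}\Big)^2.
\]
The function $Z\mapsto\frac12(|Z|-\re Z)$ is convex, and its value at $Z=z^2$ is $(\im z)^2$. Hence, for some $i$,
\[
\frac1{|w|^2}\leq\Big|\frac1{|d_i-w|^2}-\frac1{|w|^2}\Big|.
\]
This forces $|w|^2\geq2|d_i-w|^2$, that is, $|w-2d_i|\leq\sqrt2\,d_i$. Both bounds follow. For $A=O$, all $d_i$ equal $\mu_{opt}$, and $w=(1+\mathrm i)\mu_{opt}$ solves \eqref{cubsec}.
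\end{proof}

\section{Examples}
Each example is the TRS generated by a pair $(B,\bm u)$ with some $\la_{opt}>b$. Thus \eqref{easy} holds and all GLTR iterates are on the boundary. A zero entry of $\bm u$, here or in Theorem \ref{lower}, can be made nonzero with an arbitrarily small change in the eigenvalues of $M$.

\medskip
{\bf Example 1.} The constants in \eqref{gapineq} are best possible. Let $B=\diag(1,\kappa)$. If $\bm u=\bm e_2$, then $1$ is an eigenvalue of $L$ by \eqref{det}, so $\gamma=a$. If instead $\omega_2/\omega_1=\kappa/8$, the three nonzero eigenvalues of $L$ are the roots of
\[
(2-w)\Big(1-\frac w\kappa\Big)^2+\frac18\Big(2-\frac w\kappa\Big)(1-w)^2.
\]
As $\kappa\to\infty$, this cubic tends coefficientwise to $(w-3)^2/4$. Two roots tend to $3$ and the third to infinity. Hence $\gamma/a\to3$.

\medskip
{\bf Example 2.} The angle in Theorem \ref{discs} is best possible. Fix $0<\theta<\pi/6$, and let $w=\sqrt{ab}\,e^{\mathrm i\theta}$. As $\kappa\to\infty$, the argument of $(w-2a)/(2b/3-w)$ tends to $\theta$, so $w\in\mathcal L$ for large $\kappa$. With $d$ and $\omega$ from Lemma \ref{lens}, $w$ is an eigenvalue of $L$ for $B=\diag(a,d,b)$ and $\bm u=(0,\sqrt\omega,\sqrt{1-\omega})^T$.

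\medskip
{\bf Example 3.} Let $k\geq2$ and $b>a>0$. We construct a TRS of order $k+1$ with $\sep(\la_{opt},C_k)<a^2$. Take $B=\diag(d_1,\dots,d_{k+1})$ with $a=d_1<\dots<d_{k+1}=b$, and let $\bm u$ be the unit vector in the direction of $(\varepsilon,1,\dots,1,\varepsilon')^T$.

Let $M^{(\varepsilon)}$ be the matrix \eqref{M} of the $k$-dimensional problem obtained by setting $\varepsilon'=0$ and deleting the last coordinate. For fixed $\varepsilon>0$, the space $\mathcal K_k$ still has dimension $k$ at $\varepsilon'=0$. So, as $\varepsilon'\to0$, the matrix $M_k$ converges to a matrix orthogonally similar to $M^{(\varepsilon)}$.

The matrix $\la_{opt}I-M^{(0)}$ has the direct summand
\[
\begin{pmatrix}a&0\\-1&a\end{pmatrix}
\]
in coordinates $1$ and $k+1$, and its null vector vanishes in these coordinates. The singular values of this block have product $a^2$, and the larger one exceeds $1$. Hence the separation for $M^{(0)}$ is less than $a^2$.

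The separation is invariant under orthogonal similarity, and it is continuous as long as the rightmost eigenvalue is simple. Choosing first $\varepsilon>0$ and then $\varepsilon'>0$ small enough gives $\sep(\la_{opt},C_k)<a^2$. When $ab\leq1$, this is within a factor of $10$ of the lower bound in \eqref{sepineq}.

\section{Conclusion}
For a TRS in the easy case with a boundary solution, the gap between $\la_{opt}$ and the other eigenvalues of $M$ is between one and three times $\la_{\min}(A+\la_{opt}I)$. The separation in the analysis of GLTR is bounded below uniformly over all steps on the boundary. Feng and Wu removed the separation from the coefficient of the error bound, but the gap cannot be removed from the worst-case rate. The nonreal eigenvalues of $M$ also have a cost: they raise the exponent of $\kappa$ from $1/2$ to exactly $3/5$ for filters chosen independently of $\bm g$.

Two questions remain open here. One is the exact order of the worst-case separation when $ab$ is large. The other is an analogue of the upper bound $\gamma\leq3a$ for cubic regularization.

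\end{document}
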